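# The Limits of Selective Invariance for Unprejudiced Propositional Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Koller proved that a probabilistic inference procedure cannot be invariant under all representation shifts and also assume independence by default. They asked how much invariance can be kept. We study this question for propositional vocabularies, and for all conclusions that are polynomial equations among probabilities. We consider procedures that are unaffected by renaming or adding propositions and are *unprejudiced*: given no information, they leave open some product measure of full support. A shift must be respected even when further propositions are present. Under these assumptions, invariance under a set of shifts is compatible with inferring a nontrivial equation from the empty knowledge base exactly when the shifts all use disjoint definitions, are all self-dual, or all preserve the same Bernoulli measure. Default independence is possible exactly in the first and third cases, and a precise probability exactly in the second and third. There is one maximal class of the third kind for each monic irreducible rational polynomial with a root in $(0,1)$. If negating a proposition is among the shifts, just three maximal classes remain.

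## 1. Introduction

A method of inference that goes beyond its evidence tends to draw on the vocabulary in which the evidence is stated. Halpern and Koller (2004) showed that this is hard to avoid. A procedure that is invariant under every faithful change of representation is essentially entailment on the empty knowledge base, and it cannot assume independence by default. As a compromise they proposed *selective* invariance, under a restricted class of shifts. The following examples suggest that it is not obvious which classes are available.

**Example 1.1.** Replace *colorful* by *red* $\lor$ *blue* $\lor$ *green*. As Halpern and Koller point out, this moves the maximum-entropy probability of *colorful* from $1/2$ to $7/8$. A procedure that takes all product measures as its priors is unaffected by the replacement, and still assumes independence. ∎

**Example 1.2.** Following Miller (1974), describe the weather either by *hot* and *rainy*, or by *hot* and *Minnesotan*, where *Minnesotan* means *hot* $\Leftrightarrow$ *rainy*. This time maximum entropy is unaffected, and the product priors give different answers. Can some other procedure handle both examples? ∎

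**Example 1.3.** Replace $p$ by $(q_1\land q_2)\lor(q_3\land q_4)$. Maximum entropy is affected again, but precise probabilities need not be given up. If propositions are independently true with probability $(\sqrt5-1)/2$, then this formula has that same probability. ∎

We determine which sets of propositional shifts are compatible with drawing an equational conclusion from no information. Equational conclusions include precise probabilities, equalities between probabilities, independence, and conditional independence. We make three assumptions:

- Renaming propositions, or adding unused ones, has no effect on the procedure.
- A shift is respected also when the vocabulary contains further propositions that the shift leaves alone.
- The procedure is *unprejudiced*: with no information, it leaves open at least one product measure of full support on each vocabulary.

Entailment, maximum entropy and the product priors are all unprejudiced. For a procedure that assumes independence by default, the condition says only that it does not conclude from nothing that some state has probability zero.

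Under these assumptions there are three possibilities. The shifts may all define different propositions in terms of disjoint sets of propositions. They may all commute with negating every proposition at once. Or they may all preserve independent tosses of one fixed coin. **Every other set of shifts rules out every nontrivial equation.** In particular, a procedure of this kind that handles Example 1.1, together with any one shift whose definitions overlap, infers no such equation from the empty knowledge base.

The procedures that realize the three possibilities come from Halpern and Koller's relative-entropy construction. The main contribution is the matching lower bound, which does not depend on how the procedure is built.

Section 2 gives the definitions, and Section 3 describes the three kinds of classes. Section 4 contains the classification. Section 5 examines its assumptions, and treats single priors and many-valued variables. Sections 6 and 7 cover earlier work and open questions. The longer proofs are in the appendix.

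## 2. Inference Procedures and Representation Shifts

We use the framework of Halpern and Koller, specialized to propositional vocabularies. Let $W_n=\{0,1\}^n$ be the set of truth assignments to $p_1,\dots,p_n$, and let $\Delta_n$ be the set of probability measures on $W_n$. Knowledge bases and conclusions are identified with subsets of $\Delta_n$. The empty knowledge base, *true*, is $\Delta_n$ itself.

**Definition 2.1.** An *inference procedure* $I$ consists of a partial function $I_n$ on subsets of $\Delta_n$ for each $n\ge1$. We require that $I_n(A)\subseteq A$, that $I_n(A)\neq\emptyset$ if $A\ne\emptyset$, and that $I_n(\Delta_n)$ be defined. The procedure *infers* $B$ from $A$ if $I_n(A)\subseteq B$. ∎

Defining each of $n$ propositions by a formula in $m$ propositions amounts to giving a map $g=(g_1,\dots,g_n):W_m\to W_n$. The associated embedding $S\mapsto g^{-1}(S)$ is faithful exactly when $g$ is onto.

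**Definition 2.2.** A *shift* is a surjection $g:W_m\to W_n$. Write $g_*\nu$ for the image of a measure $\nu$ under $g$, and put $g^*A=\{\nu\in\Delta_m:g_*\nu\in A\}$. The procedure $I$ is *invariant* under $g$ if $I_n(A)$ and $I_m(g^*A)$ are defined for the same sets $A$, and $I$ infers $B$ from $A$ exactly when it infers $g^*B$ from $g^*A$. ∎

The second condition says that $g_*I_m(g^*A)=I_n(A)$.

A *projection* is a shift $y\mapsto(y_{\pi(1)},\dots,y_{\pi(n)})$ with $\pi$ injective. Invariance under projections says that the names of propositions, and the presence of unused ones, do not matter. We write $g\times\mathrm{id}_k$ for $g$ applied alongside $k$ untouched propositions.

**Definition 2.3.** The procedure $I$ *tolerates* a set $\mathcal G$ of shifts if it is invariant under all projections and under $g\times\mathrm{id}_k$ for all $g\in\mathcal G$ and $k\ge0$. ∎

Untouched propositions are allowed in the same way in Paris's (1994) atomicity principle.

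For $a\in[0,1]^n$, let $\mu_a$ be the product measure in which $p_i$ has probability $a_i$. The *Bernoulli measure* $\mu_t^n$ is $\mu_{(t,\dots,t)}$.

**Definition 2.4.** The procedure $I$ is *unprejudiced* if, for every $n$, there is some $a\in(0,1)^n$ with $\mu_a\in I_n(\Delta_n)$. ∎

An *equation* is a conclusion $F(\mu)=0$, where $F$ is a real polynomial in the probabilities of the states. It is *nontrivial* if some measure violates it, and *linear* if $F$ has degree at most one.

Finally, $I$ enforces *minimal default independence* if, given a knowledge base in its domain that concerns only the first $n$ of $n+k$ propositions, it infers that these are independent of the last $k$. In that case every member of $I_n(\Delta_n)$ is a product measure. Being unprejudiced then means just that one of them has full support.

## 3. Three Kinds of Selective Invariance

Write $\bar y$ for the assignment obtained by negating every coordinate of $y$.

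**Definition 3.1.** Let $g:W_m\to W_n$ be a shift, and let $0<t<1$.

- $g$ is *disjoint* if no two of its components depend on the same coordinate. These shifts form the class $\mathcal D$.
- $g$ is *self-dual* if $g(\bar y)=\overline{g(y)}$ for all $y$. These shifts form the class $\mathcal S$.
- $g$ is *$t$-preserving* if $g_*\mu_t^m=\mu_t^n$. These shifts form the class $\mathcal B_t$. ∎

Suppose that, for each $n$, we have a nonempty set $\mathcal P_n\subseteq\Delta_n$ of priors with full support. For closed $A\subseteq\Delta_n$, Halpern and Koller's construction selects
$$I^{\mathcal P}_n(A)=\bigcup_{\rho\in\mathcal P_n}\ \operatorname*{argmin}_{\mu\in A}\mathit{KL}(\mu\|\rho).$$
We use three instances.

- $I^{\mathcal D}$ takes as priors all product measures of full support.
- $I^{\mathcal S}$ takes all measures $\rho$ of full support with $\rho(x)=\rho(\bar x)$ for every $x$.
- $I^t$ takes the single prior $\mu_t^n$. Thus $I^{1/2}$ is maximum entropy.

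**Theorem 3.2.** *The procedures $I^{\mathcal D}$, $I^{\mathcal S}$ and $I^t$ are unprejudiced and tolerate $\mathcal D$, $\mathcal S$ and $\mathcal B_t$, respectively. Both $I^{\mathcal D}$ and $I^t$ enforce minimal default independence. From* true, *$I^{\mathcal S}$ infers $\Pr(p_1)=1/2$ and $I^t$ infers $\Pr(p_1)=t$.*

**Proof.** See Appendix A.1. ∎

Every $\mathcal B_t$ contains the *Fredkin gate* (Fredkin & Toffoli, 1982), the bijection of $W_3$ that exchanges $y_2$ and $y_3$ when $y_1=1$. Whether one class $\mathcal B_t$ contains another depends on the arithmetic of the parameters.

**Proposition 3.3.** *Let $s,t\in(0,1)$.*

*(a) If $t$ is transcendental, then $\mathcal B_t\subseteq\mathcal B_s$.*

*(b) If $t$ is algebraic, then $\mathcal B_t\subseteq\mathcal B_s$ iff $s$ is a root of the minimal polynomial of $t$. In that case $\mathcal B_t=\mathcal B_s$.*

*(c) None of $\mathcal D$, $\mathcal S$ and $\mathcal B_t$ contains another.*

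**Proof.** See Appendix A.1. ∎

## 4. The Classification

### 4.1 The maximal classes

No unprejudiced procedure that infers a nontrivial equation can improve on Theorem 3.2.

**Theorem 4.1.** *Let $\mathcal G$ be any set of propositional shifts. For each row below, some unprejudiced procedure tolerates $\mathcal G$ and draws the stated conclusion from* true *if and only if $\mathcal G$ is contained in one of the listed classes, where $t$ ranges over $(0,1)$.*

| | Conclusion | Classes |
|---|---|---|
| (a) | some nontrivial equation | $\mathcal D,\ \mathcal S,\ \mathcal B_t$ |
| (b) | some nontrivial linear equation | $\mathcal S,\ \mathcal B_t$ |
| (c) | $\Pr(p_1\land p_2)=\Pr(p_1)\Pr(p_2)$ | $\mathcal D,\ \mathcal B_t$ |
| (d) | both (b) and (c) | $\mathcal B_t$ |

*In (b) and (d) the procedure can be chosen to infer a precise value for $\Pr(p_1)$. In (c) and (d) it can be chosen to enforce minimal default independence.*

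The proof is in Section 4.2. By Proposition 3.3, the maximal sets in each row are exactly the listed classes, with $t$ algebraic and one $t$ for each minimal polynomial.

The criterion is effective. A finite set of shifts lies in some $\mathcal B_t$ iff finitely many integer polynomials, read off from the truth tables, have a common root in $(0,1)$.

Let *or* denote the shift $y\mapsto y_1\lor y_2\lor y_3$ of Example 1.1.

**Corollary 4.2.** *An unprejudiced procedure that tolerates* or *and some shift that is not disjoint infers no nontrivial equation from* true.

**Proof.** The shift *or* is not self-dual. It lies in no $\mathcal B_t$, since $1-(1-t)^3>t$. Apply Theorem 4.1(a). ∎

It is common to require that a proposition and its negation be treated alike. This shortens the list, and for linear conclusions it removes a hypothesis.

**Corollary 4.3.** *Suppose that $\mathcal G$ contains the shift $y_1\mapsto\neg y_1$. Then only $t=1/2$ is needed in Theorem 4.1, so the maximal classes in part (a) are $\mathcal D$, $\mathcal S$ and $\mathcal B_{1/2}$. Moreover, part (b) holds without the word "unprejudiced".*

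**Proof.** See Appendix A.2. ∎

### 4.2 The measures generated by a set of shifts

A *$\mathcal G$-circuit* is a composition of projections and shifts $g\times\mathrm{id}_k$ with $g\in\mathcal G$. For $t\in(0,1)$, let
$$Q_n=Q_n(\mathcal G,t)=\{C_*\mu_t^m:\ C:W_m\to W_n\text{ is a $\mathcal G$-circuit}\}.$$
The first step reduces a question about procedures to a question about these sets.

**Proposition 4.4.** *If $I$ is unprejudiced and tolerates $\mathcal G$, then there is a $t\in(0,1)$ such that, for all $n$, every equation that $I_n$ infers from* true *holds throughout $Q_n(\mathcal G,t)$.*

**Proof.** See Appendix A.2. ∎

The second step is the heart of the argument.

**Theorem 4.5.** *For every set $\mathcal G$ of shifts and every $t\in(0,1)$, one of the following holds.*

1. *$\mathcal G\subseteq\mathcal B_t$.*
2. *$Q_2$ contains a measure that is not a product, and $\mathcal G$ is contained in $\mathcal B_{2t}$, $\mathcal S$ or $\mathcal B_{2t-1}$, according as $t<1/2$, $t=1/2$ or $t>1/2$.*
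3. *$\mathcal G\subseteq\mathcal D$, and no $Q_n$ satisfies a nontrivial linear equation.*
4. *No $Q_n$ satisfies a nontrivial equation.*

**Proof.** See Appendix A.2. ∎

The difficulty is that circuits are surjective. They can neither produce a constant nor copy a bit, so the usual ways of showing that a set of gates is universal do not apply.

We distinguish two cases. If no circuit changes the probability of a single proposition, we study the sizes of the sets of propositions that can become correlated. If any can, these sizes turn out to be exactly the even numbers, and this gives alternative 2. If some circuit does change a probability and $\mathcal G\not\subseteq\mathcal D$, we use the fact that equations extend to signed measures. There a nonlinear definition lets us multiply moments, and a pair of overlapping definitions lets us extend a dependence from $n$ propositions to $n+1$.

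**Proof of Theorem 4.1.** The "if" directions and the last two claims follow from Theorem 3.2. Conversely, let $I$ be unprejudiced and tolerate $\mathcal G$. Take $t$ from Proposition 4.4 and apply Theorem 4.5. A nontrivial equation excludes alternative 4. A nontrivial linear equation excludes 3 and 4. The equation in (c) excludes 2 and 4. In each row, the remaining alternatives put $\mathcal G$ inside a listed class. ∎

## 5. Discussion

The set consisting of *or* and the Fredkin gate lies in none of our classes. We use it to show that three features of Theorem 4.1 cannot be dropped.

**Example 5.1 (prejudice).** For closed $A$, let $I_n(A)$ consist of the members of $A$ that minimize the expected number $|x|$ of true propositions. Suppose that $\min\{|y|:g(y)=x\}=|x|$ for all $x$. Then the least expected value of $|y|$ among the measures with image $\mu$ is the expected value of $|x|$ under $\mu$. Hence $I$ is invariant under $g$.

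The condition holds for projections, for *or* and for the Fredkin gate, and it survives adding untouched propositions. So $I$ tolerates both shifts. It makes unmentioned propositions false with probability one, so it enforces minimal default independence and infers $\Pr(p_1)=0$ from *true*. It is not unprejudiced. ∎

**Example 5.2 (untouched propositions).** Let $\mathcal P_n=\{\mu_t^n:0<t<1\}$. Then $I^{\mathcal P}$ is unprejudiced and infers independence. By Lemma A.1 it is invariant under projections, *or* and the Fredkin gate. It is not invariant under $\mathit{or}\times\mathrm{id}_1$. ∎

**Example 5.3 (inequalities).** Let $\mathcal P_n$ consist of the measures of full support that give the all-false state $\mathbf 0$ probability greater than $1/2$. If $g(\mathbf 0)=\mathbf 0$, then $g_*\mathcal P_m=\mathcal P_n$. By Lemma A.1, $I^{\mathcal P}$ tolerates all such shifts, including our two. It is unprejudiced, and it infers $\Pr(p_1)<1/2$ from *true*. ∎

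A procedure whose only prior is a mixture of Bernoulli measures need not be unprejudiced. Procedures with a single prior of full support nevertheless give no new classes.

**Proposition 5.4.** *There is a procedure that tolerates $\mathcal G$ and selects from each $\Delta_n$ a single measure, of full support, iff $\mathcal G\subseteq\mathcal B_t$ for some $t\in(0,1)$.*

**Proof.** See Appendix A.3. ∎

Halpern and Koller's Theorem 6.11 concerns products of many-valued variables. It obtains default independence together with invariance under permutations and under faithful *product embeddings*, which are given by a separate surjection on each factor. We do not classify all invariance classes in that setting. We can show, however, that their class cannot be enlarged by any shift with overlapping definitions, given full support. Here each space comes with a specified list of finite factors.

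**Proposition 5.5.** *Let $I$ be defined on all such spaces and be invariant under faithful product embeddings. Suppose that on each space it selects from* true *only product measures, at least one of them of full support. If $I$ is invariant under a surjection $g:\prod_jY_j\to\prod_iX_i$, then no two components of $g$ depend on the same factor $Y_j$.*

**Proof.** See Appendix A.3. ∎

## 6. Related Work

### 6.1 Invariance in probabilistic inference

The closest work is that of Halpern and Koller (2004). Their Theorem 6.9 says when a given relative-entropy procedure is invariant under a given embedding, and Theorem 3.2 is an application of it. It does not identify the maximal classes, and it does not constrain procedures of other forms. Their impossibility results assume invariance under all faithful embeddings. Since those results do not assume that the procedure is unprejudiced, Theorem 4.1 does not formally subsume them.

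Paris (1994) proved that no point-valued inference process satisfies atomicity in full. Proposition 5.4 identifies the sets of substitutions that can be kept, given full support and invariance under projections. Jaeger (1996, 1998) keeps all shifts and asks which other principles survive. His representation-independent variant of maximum entropy satisfies a weak form of independence, but infers nothing from the empty knowledge base.

Other authors fix some transformations and derive a method of inference from them (Shore & Johnson, 1980; Van Horn, 2017; Trésor, van de Laar, & de Vries, 2026). Paris and Vencovská (2017) study Miller's translations in inductive logic. In the present paper the class of transformations is the unknown.

### 6.2 Classes of Boolean maps

Theorem 4.5 is in the tradition of Post (1941), where self-duality also appears, and of the classification of reversible gates by Aaronson, Grier, and Schaeffer (2015), where the modulus two is also exceptional. The first setting allows copying and the second allows constant ancillas. Both classify the maps that can be generated, whereas we ask about the equations satisfied by the generated measures.

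Several ingredients are borrowed. Miklau and Suciu (2004) showed that two Boolean queries are independent under all product measures only if they depend on disjoint variables. The end of the proof of Proposition 5.5 is their argument. Dougherty, Mauldin, and Yingst (2007) characterize the polynomials that arise as probabilities of events under Bernoulli measures. Proposition 3.3(b) uses a special case, which we prove directly. The fixed point in Example 1.3 is familiar from Valiant (1984). Passing to signed measures is analogous to interpolation in counting complexity, and the multiplicative Möbius inversion below is the one used to prove the Hammersley–Clifford theorem.

## 7. Conclusions

For unprejudiced procedures on propositional vocabularies, we have found all the sets of shifts that can be tolerated while inferring an equation from no information. When negation is among the shifts, default independence leaves two maximal classes. They belong to maximum entropy and to the product priors, so both of these familiar procedures are optimal, and their invariances cannot be combined.

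Two questions remain open. We do not know whether part (a) of Theorem 4.1 holds if the procedure is only required to leave open some measure of full support, not necessarily a product. Nor do we know which sets of shifts are compatible with approximate independence. Example 5.3 shows that inequalities in general behave differently from equations.

## Appendix A. Proofs

### A.1 Proofs for Section 3

The following lemma is one direction of Halpern and Koller's Theorem 6.9. We include the proof because we also need its description of the minimizers.

**Lemma A.1.** *If $g_*\mathcal P_m=\mathcal P_n$, then $I^{\mathcal P}$ is invariant under $g$.*

**Proof.** The map $g_*$ is a continuous surjection of compact spaces, so $A$ is closed iff $g^*A$ is. Let $\rho\in\mathcal P_m$ and $g_*\nu=\mu$. By the chain rule, $\mathit{KL}(\nu\|\rho)\ge\mathit{KL}(\mu\|g_*\rho)$, with equality exactly when
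$$\nu(y)=\mu(g(y))\,\frac{\rho(y)}{(g_*\rho)(g(y))}\quad\text{for all }y.\tag{1}$$
So the minimizers in $g^*A$ for the prior $\rho$ are exactly the measures (1), where $\mu$ is a minimizer in $A$ for the prior $g_*\rho$. Take the union over $\rho$. ∎

**Proof of Theorem 3.2.** We have $I_n^{\mathcal P}(\Delta_n)=\mathcal P_n$. Thus all three procedures are unprejudiced, and the stated values of $\Pr(p_1)$ follow. Each class contains the projections and is closed under $g\mapsto g\times\mathrm{id}_k$. By Lemma A.1, it suffices to check that each shift in the class maps the priors onto the priors.

For $\mathcal B_t$ this is the definition.

A self-dual shift maps symmetric measures of full support to measures of the same kind. Conversely, spreading the mass of such a measure uniformly over each fiber gives a symmetric preimage of full support.

A disjoint shift maps product measures of full support to measures of the same kind. Each component is nonconstant. By continuity, its probability therefore takes every value in $(0,1)$ as the probabilities of its inputs range over $(0,1)$. Different components have different inputs, so these values can be chosen separately.

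Finally, apply (1) to the projection onto the first $n$ of $n+k$ propositions and to a product prior $\rho\otimes\rho'$. Every minimizer has the form $\mu\otimes\rho'$. This gives minimal default independence for $I^{\mathcal D}$ and $I^t$. ∎

**Proof of Proposition 3.3.** A shift $g:W_m\to W_n$ lies in $\mathcal B_s$ iff $s$ is a common root of the integer polynomials
$$D_x(s)=\mu_s^m(g^{-1}(x))-\mu_s^n(x),\qquad x\in W_n.\tag{2}$$
This proves (a), and shows that numbers with the same minimal polynomial give the same class.

For the rest of (b), let $q$ be the minimal polynomial of $t$, scaled to have integer coefficients, and let $e$ be its degree. Write $q(s)=\sum_{j=0}^e q_js^j(1-s)^{e-j}$ with integers $q_j$. Choose $r\ge2$ so that $m=e+2r$ exceeds every $|q_j|$.

Start with the function $y_1$ on $W_m$. Among the assignments with $r+j$ ones, it is true on $\binom{m-1}{r+j-1}$ and false on $\binom{m-1}{r+j}$. For $0\le j\le e$, both numbers are at least $m-1$. We can therefore change the number of satisfying assignments with $r+j$ ones by exactly $q_j$, for each $j$. The resulting function $u$ satisfies
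$$\mu_s^m(u=1)=s+s^r(1-s)^rq(s).$$
At $s=t$ this lies in $(0,1)$, so $u$ is nonconstant and hence a shift. It belongs to $\mathcal B_s$ exactly when $q(s)=0$.

For (c), we exhibit a member of each class that lies in neither of the other two.

- The shift *or* is disjoint. It is not self-dual, and $1-(1-t)^3>t$.
- The Fredkin gate preserves the number of ones, so it is in $\mathcal B_t$. It is not disjoint. It fixes $001$ but not $110$, so it is not self-dual.
- The shift $y\mapsto(y_1,\operatorname{majority}(y_1,y_2,y_3))$ is self-dual and not disjoint. Under $\mu_t^3$, its second component has probability $2t-t^2$ given $y_1=1$, and $t^2$ given $y_1=0$. So it is not in $\mathcal B_t$. ∎

### A.2 Proofs for Section 4

Write $[n]=\{1,\dots,n\}$. Let $\Sigma_n$ be the affine space of real signed measures on $W_n$ of total mass one. The formula for $\mu_a$ defines a member of $\Sigma_n$ for every $a\in\mathbb R^n$.

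The *closure* $\overline E$ of $E\subseteq\Sigma_n$ will mean its Zariski closure, the set of points of $\Sigma_n$ that satisfy every polynomial equation satisfied by $E$. We use three elementary facts.

- A polynomial map sends $\overline E$ into the closure of the image of $E$.
- A Zariski-closed set that contains infinitely many points of a line contains the line.
- A polynomial of degree at most $e$ in each variable is zero if it vanishes on a product of sets of size $e+1$.

For $u:W_m\to\mathbb R$, let $\tilde u(a)=\sum_y\mu_a(y)u(y)$. This is the multilinear polynomial that agrees with $u$ on $W_m$. A *literal* is a function $y_j$ or $1-y_j$. If $u$ is Boolean, nonconstant and not a literal, then $\tilde u$ has degree at least two, and no $\partial_j\tilde u$ is identically $1$ or identically $-1$. A shift that is not disjoint has such a component. Indeed, surjectivity excludes both constant components and two literals in the same variable.

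Compositions and Cartesian products of $\mathcal G$-circuits are $\mathcal G$-circuits. So the family $(Q_n)$ is closed under circuits and under products of measures. Its members have full support, since circuits are surjective.

**Proof of Proposition 4.4.** Let $P_n=I_n(\Delta_n)$. Every circuit $C:W_m\to W_n$ maps $P_m$ into $P_n$, and hence $\overline{P_m}$ into $\overline{P_n}$. So it suffices to find a $t$ that lies in all the sets
$$T_n=\{t\in(0,1):\mu_t^n\in\overline{P_n}\}.$$
These sets decrease with $n$, and each is finite or all of $(0,1)$. It is therefore enough to show that each is nonempty.

Fix $n$, and let $Z=\{a\in\mathbb R^n:\mu_a\in\overline{P_n}\}$. If $Z=\mathbb R^n$, we are done. Otherwise some nonzero polynomial, of degree $e$ say, vanishes on $Z$. Put $N=n^2(e+1)$ and choose $a\in(0,1)^N$ with $\mu_a\in P_N$. By projection, every list of $n$ entries taken from distinct positions of $a$ belongs to $Z$.

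If $a$ had $n(e+1)$ distinct entries, $Z$ would contain a product of $n$ sets of size $e+1$, which is impossible. So some entry of $a$ occurs at least $n$ times, and that entry lies in $T_n$. ∎

We now fix $\mathcal G$ and $t$. Theorem 4.5 will follow from three lemmas.

**Lemma A.2.** *If $Q_1=\{\mu_t^1\}$ and $\mathcal G\not\subseteq\mathcal B_t$, then alternative 2 of Theorem 4.5 holds.*

**Proof.** The functions
$$\chi_S(x)=\prod_{i\in S}\frac{x_i-t}{\sqrt{t(1-t)}},\qquad S\subseteq[n],$$
form an orthonormal basis with respect to $\mu_t^n$. For a signed measure $\nu$ of any total mass, put $\hat\nu(S)=\sum_x\nu(x)\chi_S(x)$. Then $\nu=\sum_S\hat\nu(S)\chi_S\mu_t^n$. Define
$$\Lambda=\{|S|:\ \hat\nu(S)\ne0\text{ for some $n$ and some }\nu\in Q_n\}.$$
This set contains $0$, and taking products of measures shows that it is closed under addition. By hypothesis, $1\notin\Lambda$.

Choose $h\in\mathcal G\setminus\mathcal B_t$. The image of the Bernoulli measure under $h$ has all its marginals equal to $t$, but is not the Bernoulli measure. So $\Lambda\neq\{0\}$. This image is not a product, so $h$ is not disjoint.

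*Step 1: if $S\subseteq[n]$ and $|S|\in\Lambda$, then $\chi_S\mu_t^n$ is in the linear span of $Q_n$.* By projecting, adding Bernoulli coordinates and permuting, we find $\nu\in Q_n$ with $\hat\nu(S)\ne0$. For $U\subseteq S$, let $\nu_U\in Q_n$ be the product of the marginal of $\nu$ on $U$ with the Bernoulli measure on the other coordinates. Then $\nu_U=\sum_{T\subseteq U}\hat\nu(T)\chi_T\mu_t^n$. Hence
$$\sum_{U\subseteq S}(-1)^{|S\setminus U|}\nu_U=\hat\nu(S)\chi_S\mu_t^n.$$

*Step 2: a closure rule for $\Lambda$.* For a circuit $C:W_m\to W_n$, expand
$$\chi_S\circ C=\sum_{T\subseteq[m]}C(S,T)\chi_T.$$
We claim that, for every integer $r\ge0$,
$$C(S,T)\ne0\ \text{ and }\ |T|+r\in\Lambda\quad\Longrightarrow\quad|S|+r\in\Lambda.\tag{3}$$
Let $R$ be a set of $r$ further coordinates. By Step 1, $\chi_{T\cup R}\mu_t^{m+r}$ is in the span of $Q_{m+r}$. So its image $\eta$ under $C\times\mathrm{id}_r$ is in the span of $Q_{n+r}$. Orthonormality gives $\hat\eta(S\cup R)=C(S,T)\neq0$, and (3) follows.

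*Step 3: $\Lambda$ consists of all nonnegative multiples of $d=\gcd\Lambda$.* Since $\Lambda$ is closed under addition, it contains all sufficiently large multiples of $d$. Choosing $r$ in (3) so that $|T|+r$ is such a multiple gives
$$C(S,T)\ne0\quad\Longrightarrow\quad|S|\equiv|T|\pmod d.\tag{4}$$
Some component $h_i$ has degree $k\ge2$. Thus $h(\{i\},T)\neq0$ for some $T$ of size $k$. By (4), $d$ divides $k-1$. By (3), if $\lambda\in\Lambda$ and $\lambda\ge k$, then $\lambda-(k-1)\in\Lambda$.

Now let $\lambda_0$ be a positive multiple of $d$. For large $j$ we have $\lambda_0+j(k-1)\in\Lambda$. Subtracting $k-1$ a total of $j$ times shows that $\lambda_0\in\Lambda$.

*Step 4: $d=2$.* By Step 3, $d\in\Lambda$, so $d\ge2$. Choose a circuit $C$ and a set $S$ of size $d$ such that $\chi_S\circ C$ has nonzero mean under $\mu_t^m$. Fix $i\in S$ and put $S'=S\setminus\{i\}$. Since $\chi_S=\chi_{\{i\}}\chi_{S'}$, that mean equals
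$$\sum_T C(\{i\},T)\,C(S',T).$$
Some term is nonzero, so (4) gives $1\equiv d-1\pmod d$. Thus $d=2$. In particular, $Q_2$ contains a measure under which $p_1$ and $p_2$ have nonzero covariance.

*Step 5: the form of the shifts.* Let $g\in\mathcal G$, let $y$ be an input to $g$, and let $\mathbf 1$ be the all-ones vector. The integral of $\chi_T$ against the signed measure $\mu_{2t\mathbf 1-y}$ is $(-1)^{|T|}\chi_T(y)$. By (4) with $d=2$, the integral of $\chi_S\circ g$ against it is $(-1)^{|S|}\chi_S(g(y))$. This holds for every $S$, so
$$g_*\mu_{2t\mathbf 1-y}=\mu_{2t\mathbf 1-g(y)}.\tag{5}$$

If $t=1/2$, both sides are point masses, and (5) says that $g$ is self-dual.

If $t<1/2$, take $y=\mathbf 0$. The left side is a probability measure, so each marginal $2t-g_i(\mathbf 0)$ is nonnegative. Hence $g(\mathbf 0)=\mathbf 0$, and (5) says that $g\in\mathcal B_{2t}$.

If $t>1/2$, take $y=\mathbf 1$. The left side is again a probability measure, so each marginal $2t-g_i(\mathbf 1)$ is at most one. Hence $g(\mathbf 1)=\mathbf 1$ and $g\in\mathcal B_{2t-1}$. ∎

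Put $V_n=\overline{Q_n}$. The family $(V_n)$ is closed under circuits. It is also closed under products of measures, as we see by passing to the closure in one factor at a time.

Given a real number $c$, define the *moments* of $\nu\in\Sigma_n$ about $c$ by
$$\nu[S]=\sum_x\nu(x)\prod_{i\in S}(x_i-c).$$
We have $\nu[\emptyset]=1$, and the other moments form a system of affine coordinates on $\Sigma_n$. Let $\nu\odot\nu'$ be the member of $\Sigma_n$ with moments $\nu[S]\,\nu'[S]$.

**Lemma A.3.** *If $|Q_1|\ge2$ and $\mathcal G\not\subseteq\mathcal D$, then $V_1=\Sigma_1$, and there is a $c$ for which every $V_n$ is closed under $\odot$.*

**Proof.** Let $v$ be a component of a shift in $\mathcal G$ that is not a literal. Identify $Q_1$ with a subset of $(0,1)$. This subset is closed under $\tilde v$.

Suppose that it is finite, and let $s\ne s'$ be a closest pair in it. Let $v$ depend on $y_j$. The nonzero multilinear polynomial $\partial_j\tilde v$ is nonzero at some point with all its coordinates in $\{s,s'\}$. Its value there is an average, with positive weights, of its values at Boolean points. Those values lie in $\{-1,0,1\}$ and are neither all $1$ nor all $-1$. So the average has absolute value less than one. Setting the $j$th coordinate to $s$ and then to $s'$ gives two distinct members of $Q_1$ at distance less than $|s-s'|$, a contradiction. Thus $Q_1$ is infinite, and $V_1=\Sigma_1$.

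For a multilinear polynomial $f$ in $r$ variables, let $K_f$ be the linear map that sends the point mass at $y\in W_r$ to $\mu_{f(y)}\in\Sigma_1$. By multilinearity, $K_f\mu_a=\mu_{f(a)}$ for all $a\in\mathbb R^r$. Call $f$ *available* if $K_f\otimes\mathrm{id}$ maps $V_{r+k}$ into $V_{1+k}$ for all $k\ge0$. Then:

- $\tilde v$ is available, since $K_{\tilde v}=v_*$.
- Substituting a real number $s$ for a variable preserves availability, since $\mu_s\in V_1$.
- Substituting an available polynomial in new variables for a variable preserves availability, since this composes the corresponding linear maps.

Since $\tilde v$ has degree at least two, some mixed derivative $\partial_i\partial_j\tilde v$ is nonzero. Fixing the other variables at a point where it does not vanish gives an available polynomial
$$b(x,y)=\gamma(x-\alpha)(y-\beta)+\delta,\qquad\gamma\ne0.$$
Fixing $y$ shows that $L_\lambda(x)=\lambda(x-\alpha)+\delta$ is available for every real $\lambda$. We claim that, for some $c$, the polynomial
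$$M(x,y)=c+(x-c)(y-c)$$
is available.

If $\alpha=\beta=\delta$, take $c=\delta$. Then $M=L_{1/\gamma}\circ b$.

Otherwise we may assume that $\alpha\ne\delta$, exchanging $x$ and $y$ if necessary. The functions $L_\lambda$ are all the affine functions with value $\delta$ at $\alpha$. Every other affine function has the form
$$L_{\lambda'}(L_\lambda(x))=\lambda'\lambda(x-\alpha)+\lambda'(\delta-\alpha)+\delta$$
with $\lambda'\ne0$. So all affine functions of one variable are available. Take $c=0$. Then $M(x,y)=(b(x+\alpha,y+\beta)-\delta)/\gamma$, which proves the claim.

Given $\nu,\nu'\in V_n$, apply $K_M$ to each of the $n$ pairs of corresponding coordinates of $\nu\otimes\nu'$. The result lies in $V_n$. Its moment at $S$ is
$$\sum_{x,y}\nu(x)\nu'(y)\prod_{i\in S}(x_i-c)(y_i-c)=\nu[S]\,\nu'[S].$$
So the result is $\nu\odot\nu'$. ∎

**Lemma A.4.** *If $|Q_1|\ge2$ and $\mathcal G\not\subseteq\mathcal D$, then $V_n=\Sigma_n$ for all $n$.*

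**Proof.** Take $c$ from Lemma A.3, which also gives the case $n=1$. Suppose that $V_n=\Sigma_n$, and put $N=[n+1]$.

*Step 1: reduction to a single parameter.* For nonempty $S\subseteq N$ and real $w$, let $e_{S,w}\in\Sigma_{n+1}$ have moment $w$ at every superset of $S$, and moment $1$ elsewhere. If $S\neq N$, then $e_{S,w}$ is the product of $\mu_{c+1}$, on a coordinate outside $S$, with a member of $\Sigma_n$. By the induction hypothesis, it lies in $V_{n+1}$.

If all moments of $\nu\in\Sigma_{n+1}$ are nonzero, put
$$\kappa_\nu(S)=\prod_{T\subseteq S}\nu[T]^{(-1)^{|S\setminus T|}}.$$
By Möbius inversion, $\nu$ is the $\odot$-product of the $e_{S,\kappa_\nu(S)}$ over all nonempty $S$. If in addition $\nu\in V_{n+1}$, then multiplying by $e_{S,1/\kappa_\nu(S)}$ for each nonempty $S\ne N$ shows that $e_{N,\kappa_\nu(N)}\in V_{n+1}$.

It suffices to show that $\kappa_\nu(N)$ takes infinitely many values for such $\nu\in V_{n+1}$. For then $V_{n+1}$ contains the whole line $\{e_{N,w}:w\in\mathbb R\}$. It therefore contains every point whose moments are all nonzero, and the closure of that set is $\Sigma_{n+1}$.

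*Step 2: varying that parameter.* Let $u$ and $u'$ be two components of a shift in $\mathcal G$ that depend on a common input. Number the inputs $y_1,\dots,y_m$ so that this input is $y_1$. Put
$$f_1=u-c,\qquad f_2=u'-c,\qquad f_3=(u-c)(u'-c).$$
The polynomials $\partial_1\tilde f_1$ and $\partial_1\tilde f_2$ are nonzero. So is $\tilde f_3$, because $(u,u')$ takes all four values. Choose $a\in\mathbb R^m$ at which none of the three vanishes, and let
$$\ell_i(z)=\tilde f_i(c+z,a_2,\dots,a_m).$$
Then $\ell_1$ and $\ell_2$ have degree exactly one, and $\ell_3$ is nonzero of degree at most one. The rational function
$$R(z)=\frac{\ell_3(z)}{\ell_1(z)\ell_2(z)}$$
is nonzero and tends to $0$ at infinity, so it is not constant.

Let $z_0$ and $z$ be real numbers that are not roots of $\ell_1\ell_2\ell_3$. For $T\subseteq[n-1]$, put $z_T=z$ if $T=[n-1]$, and $z_T=z_0$ otherwise. Let $\sigma\in\Sigma_n=V_n$ have the moments
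$$\sigma[T]=1,\qquad\sigma[T\cup\{n\}]=z_T.$$
Form $\sigma\otimes\mu_{(a_2,\dots,a_m)}$ and apply the shift to its last $m$ coordinates, so that the $n$th coordinate of $\sigma$ serves as $y_1$. Keep the first $n-1$ coordinates and the outputs $u,u'$. This gives some $\nu\in V_{n+1}$.

For any affine function $\ell$, the integral of $\ell(x_n-c)\prod_{i\in T}(x_i-c)$ against $\sigma$ is $\ell(z_T)$. Thus, for $T\subseteq[n-1]$,
$$\nu[T]=1,\quad\nu[T\cup\{n\}]=\ell_1(z_T),\quad\nu[T\cup\{n+1\}]=\ell_2(z_T),\quad\nu[T\cup\{n,n+1\}]=\ell_3(z_T).$$
All these moments are nonzero, and
$$\kappa_\nu(N)=\prod_{T\subseteq[n-1]}R(z_T)^{(-1)^{n-1-|T|}}.$$
This equals $R(z)$ if $n=1$, and $R(z)/R(z_0)$ if $n>1$. With $z_0$ fixed, it takes infinitely many values as $z$ varies. ∎

**Proof of Theorem 4.5.** The set $Q_1$ contains $\mu_t^1$. If it contains nothing else, then alternative 1 or 2 holds, by Lemma A.2.

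Otherwise $Q_1$ contains two distinct measures. These form a basis of $\mathbb R^{W_1}$, so their $n$-fold products form a basis of $\mathbb R^{W_n}$ that lies in $Q_n$. Every linear equation can be made homogeneous, using the fact that the total mass is one. Hence $Q_n$ satisfies no nontrivial linear equation. If $\mathcal G\subseteq\mathcal D$, this is alternative 3. If not, Lemma A.4 gives alternative 4. ∎

**Proof of Corollary 4.3.** Negation lies in $\mathcal D$ and $\mathcal S$, and it lies in $\mathcal B_t$ iff $t=1/2$. This gives the first claim.

For the second, let $I$ be any procedure that tolerates $\mathcal G$, and let $H_n$ be the convex hull of $I_n(\Delta_n)$. The family $(H_n)$ is closed under circuits. Averaging any measure over all $2^n$ ways of negating coordinates gives the uniform measure, so $\mu^n_{1/2}\in H_n$. Hence $Q_n(\mathcal G,1/2)\subseteq H_n$.

A linear equation inferred from *true* holds throughout $H_n$. If it is nontrivial, it excludes alternatives 3 and 4 of Theorem 4.5 for $t=1/2$. So $\mathcal G\subseteq\mathcal B_{1/2}$ or $\mathcal G\subseteq\mathcal S$. ∎

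### A.3 Proofs for Section 5

**Proof of Proposition 5.4.** If $\mathcal G\subseteq\mathcal B_t$, use $I^t$. Conversely, let $I_n(\Delta_n)=\{\nu_n\}$. By invariance under projections, the $\nu_n$ are exchangeable and consistent under marginalization. De Finetti's theorem gives a probability measure $\lambda$ on $[0,1]$ such that $\nu_n=\int\mu_s^n\,d\lambda(s)$ for all $n$. Since $\nu_2$ has full support, the support of $\lambda$ contains some $t\in(0,1)$.

Let $g\in\mathcal G$, and let $D_x$ be as in (2). Invariance under $g\times\mathrm{id}_k$, evaluated at the state $(x,1,\dots,1)$, gives $\int D_x(s)s^k\,d\lambda(s)=0$ for all $k\ge0$. Since $D_x$ is a polynomial, it follows that $\int D_x^2\,d\lambda=0$. So $D_x(t)=0$ for every $x$, and $g\in\mathcal B_t$. ∎

**Proof of Proposition 5.5.** Choose a value $y_j^0$ in each $Y_j$. Parametrize the product measures on $\prod_jY_j$ by the probabilities $\theta_{j,y}$ of the values $y\ne y_j^0$. Let $Z_j$ consist of one spare point together with an ordered triple of points for each $y\neq y_j^0$. Fix a product measure of full support that $I$ selects from *true* on $\prod_jZ_j$.

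For each $j$ and $y$, send the first one, two or three points of the corresponding triple to $y$. Send all remaining points of $Z_j$ to $y_j^0$. Each such choice defines a faithful product embedding. So the measures selected on $\prod_jY_j$ include a grid with three values of each $\theta_{j,y}$.

Suppose that two components $g_i$ and $g_{i'}$ depend on $Y_j$. Choose events $E\subseteq X_i$ and $E'\subseteq X_{i'}$ whose preimages under these components both depend on $Y_j$. Let $U(\theta)$ and $U'(\theta)$ be the probabilities of the two preimages, and let $J(\theta)$ be the probability of their intersection.

By invariance under $g$, we have $J=UU'$ on the grid. The difference has degree at most two in each parameter, so $J=UU'$ identically. In the block of parameters $(\theta_{j,y})_y$, however, $J$ has degree at most one, while $U$ and $U'$ each have degree exactly one. This is a contradiction. ∎
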